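# Optimal exponents for recovering an efficient set from dominance comparisons on a fixed design in smooth strongly convex multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many feasible points, chosen in advance and observed without noise, are needed to approximate an efficient set within Hausdorff distance $\varepsilon$. The worst case is taken over problems with $d\ge2$ smooth strongly convex objectives in $q\ge2$ variables, condition numbers at most a fixed $\kappa>1$, and an efficient set in a fixed interior region of the feasible set. If the non-dominated points are returned, the number needed is of order $\varepsilon^{-(q+\min\{d,q\}-1)}$. If the same dominance comparisons may be used in any way, it drops to order $\varepsilon^{-(q+\min\{d-2,\,q-1\}/2)}$, with one logarithmic factor left open when $q=d=2$. If the objective values may be used, it is of order $\varepsilon^{-q}$. Thus the non-dominated set is polynomially suboptimal on this class, even among methods that see only dominance. Dominance comparisons achieve the same exponent as objective values exactly when there are two objectives. The designs attaining the upper bounds are explicit.

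**Keywords** multi-objective optimization · efficient set approximation · Hausdorff distance · dominance relation · minimax design

## 1 Introduction

The goal of this paper is to determine how many sampled points it takes to locate an efficient set to a prescribed accuracy, where to place them, and how to use the comparisons among them. The problem of interest is

$$\text{minimize}\quad f(x)=(f_1(x),\dots,f_d(x))\quad\text{s.t.}\quad x\in\mathcal X, \tag{P}$$

where $\mathcal X\subset\mathbb R^q$ is compact and convex, $q,d\ge2$, and the objectives are smooth and strongly convex. Write $x\preceq_f x'$ if $f_j(x)\le f_j(x')$ for all $j$, and let $\mathcal E=\mathcal E(f)$ be the efficient set. (Notation is collected in §1.3, and the assumptions are in §1.4.)

A *design* is a set $\mathcal X_m\subset\mathcal X$ of $m$ points, fixed before anything about $f$ is observed. The usual estimate of $\mathcal E$ is the set $\mathcal E_m$ of design points that no other design point dominates. The usual design has small dispersion $t:=\operatorname{dist}(\mathcal X,\mathcal X_m)$.

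For two convex quadratic objectives, Ondes and Hunter [6] prove that the Hausdorff distance satisfies $\mathbb H(\mathcal E,\mathcal E_m)=O(\sqrt t)$, and that this order is sharp as a function of $t$. Since $t$ is at best of order $m^{-1/q}$, their bound calls for about $\varepsilon^{-2q}$ points to reach accuracy $\varepsilon$. This is the square of the number of points that cover the whole feasible set at that accuracy. The loss could come from the design, from the estimator $\mathcal E_m$, or from relying on dominance at all. We separate these three causes and find the exponent of each.

*Example 1* Let $q=d=2$. On a square grid of $m$ points, the bound in [6] is $O(m^{-1/4})$. Now draw a coarse grid of mesh $r$ and place the points along its lines, $r^2$ apart, so that $m$ is of order $r^{-3}$. The dispersion becomes worse, but the error of $\mathcal E_m$ improves to $O(m^{-1/3})$ (§4). With such lines at every dyadic scale, the dominance comparisons determine $\mathcal E$ to within $O(\sqrt{(\log m)/m})$ (§§5–6).

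### 1.1 Problem Statement

Let $\mathcal F_\kappa$ be the problem class in Assumption 1. An *estimator* is a deterministic rule that knows the design and maps the observed data to a nonempty set $\hat{\mathcal E}\subseteq\mathcal X$. We seek the least $m$ for which some design and estimator achieve $\mathbb H(\mathcal E(f),\hat{\mathcal E})\le\varepsilon$ for every $f\in\mathcal F_\kappa$. Denote this number by

- $m_{\rm nd}(\varepsilon)$ if the estimator must be the non-dominated set $\mathcal E_m$;
- $m_{\rm ord}(\varepsilon)$ if the estimator is arbitrary and observes only the relation $\preceq_f$ on $\mathcal X_m$;
- $m_{\rm val}(\varepsilon)$ if the estimator is arbitrary and observes the values of $f$ on $\mathcal X_m$.

Then $m_{\rm val}\le m_{\rm ord}\le m_{\rm nd}$. In the second model, when $x\not\preceq_f x'$, the estimator is not told which objective is responsible.

### 1.2 Related Literature and Our Contributions

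The closest work is [6], which maximizes the error of $\mathcal E_m$ over designs of given dispersion. We minimize the worst-case error over designs of given size, and then also over estimators. For Lipschitz objectives, Žilinskas [14] shows that a uniform covering is worst-case optimal; see also [8]. Ondes and Hunter [7] analyze space-filling designs under simulation noise with a different performance indicator. Teytaud [12, 13] bounds the cost of sequential comparison-based multi-objective algorithms. We are not aware of earlier matching bounds on $m_{\rm nd}$ or $m_{\rm ord}$ for smooth strongly convex problems.

The table gives the exponent of $1/\varepsilon$ in the number of points. The last three rows are Theorem 1.

| Method | $d=2$ | $3\le d\le q$ | $d>q$ |
|---|---|---|---|
| Least dispersion and $\mathcal E_m$ (upper bound for quadratics [6]) | $2q$ | | |
| Best design and $\mathcal E_m$ | $q+1$ | $q+d-1$ | $2q-1$ |
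| Best design and best use of dominance | $q$ | $q+(d-2)/2$ | $q+(q-1)/2$ |
| Best design and best use of values | $q$ | $q$ | $q$ |

Our main contribution is the third row. For two objectives, it removes the square root in [6] without using any information beyond dominance. For three or more objectives, it shows that a polynomial loss is unavoidable and identifies it. The last row is elementary and serves as a benchmark.

Several of our tools are classical. Unions of anisotropic grids are used to meet thin convex sets in work on Danzer's problem [1, 10]. Splitting a difference into a coarse part and a fine part is the idea behind difference bases [5]. The common descent direction is that of Fliege and Svaiter [3]. The pigeonhole argument in §6 is a geometric relative of the one for the standard example in the dimension theory of partial orders [2].

### 1.3 Notation and Terminology

The Euclidean norm and its operator norm are written $\|\cdot\|$, and $B(x,R)$ is a closed ball. For nonempty bounded sets, $\operatorname{dist}(\mathcal A,\mathcal B):=\sup_{x\in\mathcal A}\inf_{x'\in\mathcal B}\|x-x'\|$ and $\mathbb H(\mathcal A,\mathcal B):=\max\{\operatorname{dist}(\mathcal A,\mathcal B),\operatorname{dist}(\mathcal B,\mathcal A)\}$. A point $x$ *dominates* $x'$ if $x\preceq_f x'$ and $f(x)\ne f(x')$. A feasible point is *efficient* if no feasible point dominates it. The Pareto set is $\mathcal P:=f(\mathcal E)$.

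The coordinate vectors are $e_1,e_2,\dots$, the vectors in $\mathbb R^q$ supported on an index set $J$ form $\mathbb R^J$, and $P_V$ is the orthogonal projection onto a subspace $V$. The unit simplex in $\mathbb R^d$ is $\Lambda$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $q,d,\kappa,\mathcal X$ and the set $\mathcal X_0$ below. For a vector, $O(\cdot)$ bounds its norm.

### 1.4 Standing Assumptions and Preliminaries

**Assumption 1** *The set $\mathcal X\subset\mathbb R^q$ is compact and convex, and $\mathcal X_0\subset\operatorname{int}(\mathcal X)$ is a fixed compact set with nonempty interior. The class $\mathcal F_\kappa$ consists of all $f\colon\mathbb R^q\to\mathbb R^d$ such that:*

1. *each $f_j$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient;*
2. *$\mathcal E(f)\subseteq\mathcal X_0$.*

Rescaling an objective changes neither $\preceq_f$ nor $\mathcal E$. Part 1 therefore covers all strictly convex quadratics with condition numbers at most $\kappa$.

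For $\lambda\in\Lambda$, let $f_\lambda:=\sum_j\lambda_jf_j$, and let $z_\lambda$ minimize $f_\lambda$ over $\mathbb R^q$. Then

$$\tfrac12\|x-z_\lambda\|^2\le f_\lambda(x)-f_\lambda(z_\lambda)\le\tfrac\kappa2\|x-z_\lambda\|^2,\qquad \|x-z_\lambda\|\le\|\nabla f_\lambda(x)\|. \tag{1}$$

The following facts are standard; compare Part 2 with the error bounds in [11].

**Lemma 1** *Let $f\in\mathcal F_\kappa$.*

1. *$\mathcal E=\{z_\lambda:\lambda\in\Lambda\}$, and $\|\nabla f_j\|=O(1)$ on $\mathcal X$.*
2. *For every $x$, there exists $z\in\mathcal E$ with $f_j(z)\le f_j(x)-\frac12\|x-z\|^2$ for all $j$.*
3. *If $z\in\mathcal E$ and $x'\preceq_f x$, then $\|x'-z\|\le\sqrt\kappa\,\|x-z\|$.*

*Proof* The minimizer of $f_\lambda$ over $\mathcal X$ is unique, hence efficient, hence interior. It therefore equals $z_\lambda$, so $z_\lambda\in\mathcal E$. In particular, each $\nabla f_j$ vanishes somewhere in $\mathcal X$, which bounds the gradients.

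Given $x$, let $z$ minimize $\max_j\{f_j(\cdot)-f_j(x)\}$ over $\mathbb R^q$. The optimality condition gives $z=z_\lambda$ for some $\lambda$ supported on the active indices. The minimum is thus $f_\lambda(z)-f_\lambda(x)\le-\frac12\|x-z\|^2$, which proves Part 2. If $x$ is efficient, then $x=z$, which completes Part 1. Part 3 follows from (1). ∎

## 2 The Main Result

We first state the theorem and two corollaries, and then explain where the exponents come from.

### 2.1 Statement of the Theorem and Corollaries

Define
$$k_1:=\min\{d,q\}-1,\qquad k_2:=\min\{d-2,\,q-1\}.$$

**Theorem 1** *Let Assumption 1 hold, with $q,d\ge2$ and $\kappa>1$ fixed. As $\varepsilon\to0$:*

1. *$m_{\rm nd}(\varepsilon)=\Theta(\varepsilon^{-(q+k_1)})$. The lower bound already holds for quadratics with spherical level sets.*
2. *$m_{\rm ord}(\varepsilon)=\Theta(\varepsilon^{-(q+k_2/2)})$ if $(q,d)\ne(2,2)$. If $q=d=2$, then $m_{\rm ord}(\varepsilon)$ is $\Omega(\varepsilon^{-2})$ and $O(\varepsilon^{-2}\log(1/\varepsilon))$.*
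3. *$m_{\rm val}(\varepsilon)=\Theta(\varepsilon^{-q})$.*

The estimator for Part 2 returns the efficient set of any member of $\mathcal F_\kappa$ that is consistent with the observed relation. Corollary 1 gives a closed-form estimator that improves on $\mathcal E_m$ for all $q,d\ge2$.

**Corollary 1** *In the setting of Theorem 1, the set*
$$\hat{\mathcal E}:=\{y\in\mathcal X_0:\ \|x'-y\|\le\sqrt\kappa\,\|x-y\|\text{ for all }x,x'\in\mathcal X_m\text{ with }x'\preceq_f x\}$$
*contains $\mathcal E$ for every design. There is a design of $O(\varepsilon^{-(q+k_1/2)})$ points for which $\mathbb H(\mathcal E,\hat{\mathcal E})\le\varepsilon$ for all $f\in\mathcal F_\kappa$. When $d>q$, this order is optimal among estimators that observe only $\preceq_f$.*

Corollary 2 specializes Part 2 to two objectives, a setting that includes the quadratics in [6].

**Corollary 2** *In the setting of Theorem 1, let $d=2$. For all large $m$, there are a design of at most $m$ points and a subset $\hat{\mathcal E}$ of it, selected from the relation $\preceq_f$ alone, with the following property. Uniformly over $\mathcal F_\kappa$, both $\mathbb H(\mathcal E,\hat{\mathcal E})$ and $\mathbb H(\mathcal P,f(\hat{\mathcal E}))$ are $O(m^{-1/q})$ if $q\ge3$, and $O(\sqrt{(\log m)/m})$ if $q=2$.*

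### 2.2 Overview of the Proof Technique and Paper Organization

Informally, the points dominating a point at distance $r$ from $\mathcal E$ form a lens. The lens has width about $r^2$ in as many as $k_1$ directions and width about $r$ in the others. Suppose the design has $N$ points in each ball of radius $r$. Removing a *given* point from $\mathcal E_m$ requires $Nr^{k_1}$ to be of order one. To exclude a whole ball, it is enough that *some* well-separated pair near it be comparable, which requires only that $N^2r^{k_1}$ be of order one. These counts correspond to Part 1 of the theorem and to Corollary 1.

When $d\le q$, Part 2 saves one more thin direction by using the number of objectives. The points dominated by a nearly efficient point form a narrow tunnel with $d$ walls. Any other $d$-objective problem with the same comparisons must assign exactly one objective to each wall. Design points near a wall then act as a ruler for that objective alone.

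The proof has four parts. Part 1 (§3) gives the lower bounds. Part 2 (§4) bounds $m_{\rm val}$ and $m_{\rm nd}$ from above. Part 3 (§5) constructs the design for $m_{\rm ord}$ and treats the cases in which one comparison suffices. Part 4 (§6) treats the remaining case. We conclude in §7. Three supporting results, Lemmas 9–11, are proved in §A.

## 3 Proof Part 1: Lower Bounds

All three lower bounds place a problem where the design is sparse. For $m_{\rm nd}$ and $m_{\rm ord}$, we then rotate the problem. Throughout this section, $\varepsilon$ is small.

### 3.1 A Family of Spherical Problems

Fix $z_0$ and $\ell>0$ with $B(z_0,3\ell)\subseteq\mathcal X_0$. For any design and any $R>0$, averaging over centers yields a point $z\in B(z_0,\ell)$ with

$$|\mathcal X_m\cap B(z,R)|\le m(R/\ell)^q. \tag{2}$$

Let $V$ be a uniformly random subspace of dimension $k\in\{1,\dots,q-1\}$. For fixed $v\neq0$, the ratio $\|P_Vv\|^2/\|v\|^2$ has the $\mathrm{Beta}(k/2,(q-k)/2)$ distribution. Hence

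$$\Pr\{\|P_Vv\|\le\theta\|v\|\}=O(\theta^k). \tag{3}$$

Given $V$, let $a_1,\dots,a_{k+1}\in V$ be the vertices of a regular simplex with $\|a_j\|=\ell$ and $\sum_ja_j=0$. Let $n$ be a unit vector orthogonal to $V$.

**Lemma 2** *If $\|x'-c-a_j\|\le\|x-c-a_j\|$ for all $j\le k+1$, then*
$$\|x'-c\|\le\|x-c\|\quad\text{and}\quad\|P_V(x-x')\|\le(k/\ell)\,\|x-c\|\,\|x-x'\|.$$

*Proof* The hypothesis says that $2\langle a_j,x-x'\rangle\le\|x-c\|^2-\|x'-c\|^2$. Summing over $j$ gives the first claim. The right side is at most $2\|x-c\|\|x-x'\|$. The simplex has inradius $\ell/k$, so $\max_j\langle a_j,x-x'\rangle\ge(\ell/k)\|P_V(x-x')\|$. ∎

### 3.2 The Lower Bound on $m_{\rm nd}$

Let $k=k_1$. Take $f_j(x)=\frac12\|x-c-a_j\|^2$ for $j\le k+1$, and let any remaining objectives equal $f_1$. Then $\mathcal E=c+\operatorname{conv}\{a_j\}$.

Suppose $\mathcal E_m$ has error at most $\varepsilon$ for all such problems in $\mathcal F_\kappa$. Choose $z$ by (2) with $R=5\varepsilon$. The problem with $c=z$ shows that some design point $x$ lies within $\varepsilon$ of $z$. Fix this $x$.

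For an arbitrary $V$, now take $c=x+2\varepsilon n$. Since $\operatorname{dist}(x,\mathcal E)=2\varepsilon$, some design point $x'\ne x$ must dominate $x$. By Lemma 2, $x'\in B(z,5\varepsilon)$ and $\|P_V(x-x')\|=O(\varepsilon)\|x-x'\|$. Such an $x'$ exists for every $V$. A union bound using (2) and (3) gives $1=O(m\varepsilon^q\varepsilon^k)$, so $m=\Omega(\varepsilon^{-(q+k_1)})$.

### 3.3 The Lower Bounds on $m_{\rm ord}$ and $m_{\rm val}$

Here we hide a perturbation in a redundant objective. Let $k=k_2$. If $k=0$, put $V=\{0\}$ and $a_1=0$. For $z\in B(z_0,\ell)$, define

$$f_j(x):=\tfrac{1+\kappa}4\|x-z-a_j\|^2\quad(j\le k+1),\qquad f_j(x):=\tfrac{1+\kappa}4\|x-z\|^2\quad(k+1<j\le d).$$

Note that $d\ge k+2$ and $\mathcal E(f)\subset z+V$. By Lemma 2, or trivially if $k=0$, the first $k+1$ objectives determine $\preceq_f$.

Fix a smooth function $\psi$, supported in the unit ball, with $\|\nabla^2\psi\|\le(\kappa-1)/2$ and $c_0:=\|\nabla\psi(0)\|>0$. Rotate it so that $\nabla\psi(0)=c_0n$. Put $R:=3\kappa^2\varepsilon/c_0$, and let $h$ equal $f$ except that

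$$h_d(x):=f_d(x)+R^2\psi((x-z)/R).$$

By (1), the perturbation moves each $z_\lambda$ by $O(\varepsilon)$, so $f,h\in\mathcal F_\kappa$. The minimizer $y\in\mathcal E(h)$ of $h_d$ satisfies

$$c_0R\,\langle n,z-y\rangle=\langle\nabla h_d(z),z-y\rangle\ge\|z-y\|^2\ge(c_0R/\kappa)^2.$$

Thus $y$ is at distance at least $3\varepsilon$ from $z+V$, and $\mathbb H(\mathcal E(f),\mathcal E(h))\ge3\varepsilon$. An estimator with error at most $\varepsilon$ must therefore receive different data from $f$ and $h$.

It follows that $B(z,R)$ contains a design point for every $z\in B(z_0,\ell)$. By (2), $m_{\rm val}=\Omega(\varepsilon^{-q})$. This is also the claimed bound on $m_{\rm ord}$ when $d=2$.

Now let $d\ge3$, and let the data be the dominance relation. Since $x'\preceq_hx$ implies $x'\preceq_fx$, there must be design points with $x'\preceq_fx$ and $h_d(x')>h_d(x)$. These points are distinct, and at least one lies in $B(z,R)$. Moreover, $0\le f_d(x)-f_d(x')\le2R^2\sup|\psi|$. Hence both lie in $B(z,CR)$ for a constant $C$, and Lemma 2 gives $\|P_V(x-x')\|=O(\varepsilon)\|x-x'\|$.

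Choose $z$ by (2) with radius $CR$. Such a pair exists for every $V$, so a union bound over pairs gives $1=O((m\varepsilon^q)^2\varepsilon^k)$. Therefore $m=\Omega(\varepsilon^{-(q+k_2/2)})$.

## 4 Proof Part 2: Upper Bounds on $m_{\rm val}$ and $m_{\rm nd}$

From now on, $r>0$ is small. Each design below has error $O(r)$, and we obtain the theorem by taking $r$ to be a small multiple of $\varepsilon$. All points within $O(r)$ of $\mathcal X_0$ are feasible.

### 4.1 Objective Values

Use the design $r\mathbb Z^q\cap\mathcal X$, and return every design point that minimizes some $f_\lambda$ over the design. By (1), each such minimizer is within $\sqrt{\kappa q}\,r$ of $z_\lambda$. Lemma 1 then gives error $O(r)$ with $O(r^{-q})$ points. This completes Part 3 of Theorem 1.

### 4.2 The Non-Dominated Set

Let $k=k_1$. The design consists of the feasible points that have some $q-k$ coordinates in $r\mathbb Z$ and the other $k$ in $r^2\mathbb Z$. It has $O(r^{-(q+k)})$ points.

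First, let $z\in\mathcal E$. There is a design point $x$ within $O(r)$ of $z$, and there is $x'\in\mathcal E_m$ with $x'\preceq_fx$. By Lemma 1 Part 3, $\|x'-z\|=O(r)$.

Next, let $x$ be a design point, take $z$ from Lemma 1 Part 2, and put $D:=\|x-z\|$. Suppose $D\ge Cr$ for a large constant $C$. We apply Lemma 11 at $z$ to obtain a vector $v=O(r)$, as follows.

- If $d\le q$, let $W$ be the orthogonal complement of the gradients $\nabla f_j(z)$. These are linearly dependent, so $W$ has codimension at most $k$. Then $f_j(z+v)\le f_j(z)+O(r^2)$.
- If $d>q$, let $W=\operatorname{span}\{x-z\}$ and $a=z-x$. Then $v=\theta(x-z)$ with $0\le\theta\le\frac12$, and convexity gives $f_j(z+v)\le f_j(x)-D^2/4$.

In both cases, $z+v$ is within $O(r^2)$ of a design point $x'$, and
$$f_j(x')\le f_j(x)-D^2/4+O(r^2)<f_j(x)\quad\text{for all }j.$$
Hence $x\notin\mathcal E_m$. We conclude that $\mathbb H(\mathcal E,\mathcal E_m)=O(r)$, which completes Part 1 of Theorem 1.

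## 5 Proof Part 3: A Design for the Dominance Relation

We construct the design in §5.1 and show in §5.2 that its differences are much denser than its points. In §5.3, we use these differences to exclude points that are far from $\mathcal E$.

### 5.1 The Design

Fix $k\in\{0,\dots,q-1\}$. A *scale* is a number $\rho\in\{r,2r,4r,\dots\}$ with $\rho\le1$. For each scale, put

$$\gamma_\rho:=\max\{\rho,\sqrt{r/\rho}\}\in[r,1],\qquad\eta_\rho:=\sqrt{r^3/\gamma_\rho}\le r.$$

In particular, $\gamma_r=1$ and $\eta_r=r^{3/2}$. Define a grid of small clusters,

$$\mathcal A_\rho:=r\mathbb Z^q+\{u\in(r^2/\gamma_\rho)\mathbb Z^q:\ \|u\|\le q\eta_\rho,\ u\text{ has at most }k\text{ nonzero entries}\}.$$

Let $\mathcal B_\rho$ be the union, over all permutations of the coordinates, of the grids

$$(\eta_\rho\mathbb Z)^k\times(r^2/\rho)\mathbb Z\times(\rho\mathbb Z)^{q-k-1}.$$

The design $\mathcal D_r$ uses $k=k_2$. If $d>q$, it is $\mathcal X\cap(\mathcal A_r\cup\mathcal B_r)$. If $d\le q$, it is $\mathcal X\cap\bigcup_\rho(\mathcal A_\rho\cup\mathcal B_\rho)$.

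**Lemma 3** *For every $k$, $|\mathcal X\cap(\mathcal A_r\cup\mathcal B_r)|=O(r^{-q-k/2})$. Further, $|\mathcal D_r|=O(r^{-q-k_2/2})$ unless $q=d=2$, in which case $|\mathcal D_r|=O(r^{-2}\log(1/r))$.*

*Proof* Direct counting gives
$$|\mathcal X\cap\mathcal A_\rho|=O\big(r^{-q-k/2}\gamma_\rho^{k/2}\big),\qquad|\mathcal X\cap\mathcal B_\rho|=O\big(r^{-q-k/2}\gamma_\rho^{k/2}(r/\rho)^{q-k-2}\big).$$
Taking $\rho=r$ proves the first claim and settles $d>q$.

Let $d\le q$ and $k=d-2$, so that $q-k-2\ge0$. If $k\ge1$, use $\sum_\rho\gamma_\rho^{1/2}=O(1)$. If $k=0$, every $\mathcal A_\rho$ equals $r\mathbb Z^q$, and $\sum_\rho(r/\rho)^{q-2}$ is $O(1)$ for $q\ge3$ and $O(\log(1/r))$ for $q=2$. ∎

By Lemma 3, the upper bound in Part 2 of Theorem 1 follows from the next statement. Its proof occupies the rest of §5 and §6.

**Proposition 1** *For all small $r$, if $f,h\in\mathcal F_\kappa$ and the relations $\preceq_f$ and $\preceq_h$ agree on $\mathcal D_r$, then $\mathbb H(\mathcal E(f),\mathcal E(h))=O(r)$.*

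### 5.2 Approximating Differences

**Lemma 4** *Let $x,b,a\in\mathbb R^q$, and let $W$ be a subspace of codimension at most $k$. There exist $\tilde x\in\mathcal A_r$, $\tilde b\in\mathcal B_r$ and $v\in W$ such that*
$$\tilde x=x+O(r),\qquad\tilde b-\tilde x=b-x+v+O(r^2),\qquad v=O(r),\qquad\langle a,v\rangle\le0.$$

*Proof* Let $x^0\in r\mathbb Z^q$ be nearest to $x$. Lemma 11 gives $v$ with the stated properties such that $q-k$ coordinates of $x^0+b-x+v$ lie in $r\mathbb Z$. Round the other $k$ coordinates to the nearest multiples of $\eta_r$. This adds a vector $u$ and produces $\tilde b\in\mathcal B_r$. Round the entries of $u$ toward zero to multiples of $r^2$, and add the result to $x^0$ to obtain $\tilde x\in\mathcal A_r$. ∎

### 5.3 Exclusion by One Comparison

We use a small constant $\delta\in(0,1)$. *No implied constant depends on $\delta$.* Finitely many steps below require $\delta$ to be small in terms of these constants. We fix such a $\delta$ and then take $r$ small.

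Given $y\in\mathcal X_0$, let $g$ be the point of least norm in $\operatorname{conv}\{\nabla f_j(y)\}$, and write $g=\nabla f_\lambda(y)$ with $\lambda\in\Lambda$. Put $\Delta:=\|g\|$. By (1), $\operatorname{dist}(y,\mathcal E(f))\le\Delta$. It is therefore enough to exclude points $y$ with

$$\Delta\ge\delta^{-4}r, \tag{4}$$

and we assume (4) from now on. With $n:=g/\Delta$, the minimality of $g$ gives $\langle\nabla f_j(y),n\rangle\ge\Delta$ for all $j$.

**Lemma 5** *Suppose there are a subspace $W$ of codimension at most $k$ and a vector $a$ such that*
$$\langle\nabla f_j(y),v\rangle\le\delta^{-2}\Delta\|v\|\quad\text{for all }j\text{ and all }v\in W\text{ with }\langle a,v\rangle\le0. \tag{5}$$
*Then there are $\tilde x,\tilde b\in\mathcal X\cap(\mathcal A_r\cup\mathcal B_r)$ with $\tilde b\preceq_f\tilde x$ and $\|\tilde b-y\|>\sqrt\kappa\,\|\tilde x-y\|$.*

*Proof* Let $\tau:=\delta^{-3}r\le\delta\Delta$, and apply Lemma 4 with $x=y$ and $b=y-\tau n$. The resulting points are feasible for small $r$. Convexity and smoothness give
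$$f_j(\tilde b)-f_j(\tilde x)\le\langle\nabla f_j(y),\tilde b-\tilde x\rangle+\tfrac\kappa2\|\tilde b-y\|^2\le-\tau\Delta+O(\delta^{-2}\Delta r+\tau^2).$$
The last term is $O(\delta\tau\Delta)$, so the right side is negative. Finally, $\|\tilde x-y\|=O(r)$, whereas $\|\tilde b-y\|\ge\delta^{-3}r-O(r)$. ∎

Condition (5) can always be met in two situations. If $k=q-1$, take $W=\operatorname{span}\{n\}$ and $a=n$. If $k=d-1$, take $a=0$ and let $W$ be the orthogonal complement of all differences $\nabla f_j(y)-\nabla f_{j'}(y)$. On this subspace, $\langle\nabla f_j(y),v\rangle=\langle g,v\rangle$.

*Proof of Corollary 1* Lemma 1 Part 3 gives $\mathcal E\subseteq\hat{\mathcal E}$. Use the design $\mathcal X\cap(\mathcal A_r\cup\mathcal B_r)$ with $k=k_1$. One of the two situations applies, so Lemma 5 shows that no point of $\hat{\mathcal E}$ satisfies (4). Lemma 3 gives the size. When $d>q$, we have $k_1=k_2$, and §3.3 gives optimality. ∎

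We turn to Proposition 1, with $k=k_2$. By symmetry between $f$ and $h$, it suffices to derive a contradiction from (4) and $y\in\mathcal E(h)$. Whenever Lemma 5 applies, it yields $\tilde b\preceq_h\tilde x$, which contradicts Lemma 1 Part 3 for $h$. This settles $d>q$.

Let $d\le q$, so that $k=d-2$. Define

$$\sigma:=\min_{i}\ \operatorname{dist}\big(0,\operatorname{conv}\{\nabla f_j(y):j\ne i\}\big),$$

and let $j_0$ attain the minimum. From now on, $W$ is the orthogonal complement of the differences $\nabla f_j(y)-\nabla f_{j'}(y)$ with $j,j'\ne j_0$. Its codimension is at most $k$. All points of $\operatorname{conv}\{\nabla f_j(y):j\ne j_0\}$ define the same linear functional on $W$, so

$$|\langle\nabla f_j(y),v\rangle|\le\sigma\|v\|\quad\text{for }v\in W,\ j\ne j_0. \tag{6}$$

If $\sigma\le\delta^{-2}\Delta$, then (5) holds with $a=\nabla f_{j_0}(y)$, and we are done.

## 6 Proof Part 4: Matching the Objectives When $\sigma>\delta^{-2}\Delta$

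We keep $f,h,y,g,n,\lambda,\Delta,\sigma$ and $W$ from §5.3, with $d\le q$ and $k=d-2$. Put $s:=\delta\sigma$. The four lengths satisfy

$$r\le\delta^4\Delta,\qquad\Delta\le\delta s,\qquad s=\delta\sigma,\qquad\sigma=O(1). \tag{7}$$

All points used below lie in $B(y,3s)$, which is contained in $\mathcal X$ because $\delta$ is small.

In §6.1, we construct a point $w$ that dominates $y$ for $f$, together with one point near each wall. In §6.2, we show that no objective of $h$ can account for two walls. In §6.3, we construct the rulers. In §6.4, we deduce that $w$ nearly dominates $y$ for $h$, which is impossible.

### 6.1 Local Geometry

Since $\sigma>\Delta$, every $\lambda_j$ is positive. Hence $F:=(\lambda_1f_1,\dots,\lambda_df_d)$ induces the same relation as $f$. The numbers $\langle\nabla f_j(y),n\rangle\ge\Delta$ have weighted mean $\Delta$, so they all equal $\Delta$.

Let $G$ be the $d\times q$ matrix with rows $G_j:=\lambda_j(\nabla f_j(y)-g)$. Then $\|G\|=O(1)$, $Gn=0$, and $G$ maps into $Z:=\{c\in\mathbb R^d:\sum_jc_j=0\}$. The Jacobian of $F$ satisfies

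$$\|DF(x)-G\|=O(\Delta+\|x-y\|). \tag{8}$$

**Lemma 6**

1. *$G$ maps onto $Z$, and its pseudoinverse satisfies $\|G^+\|=O(1/\sigma)$. Also, $\|G_i\|\ge\sigma/4$ for every $i$.*
2. *$\|Gv\|=O(\sigma\|v\|)$ for $v\in W$.*

*Proof* Any convex combination of the vectors $\nabla f_j(y)-g$ that omits an index has norm at least $\sigma-\Delta\ge\sigma/2$. Let $\nu\in\mathbb R^d$ have smallest entry $\nu_-$ and largest entry $\nu_+$. Since $\sum_jG_j=0$,
$$G^\top\nu=\sum_j(\nu_j-\nu_-)G_j=-\sum_j(\nu_+-\nu_j)G_j.$$
Each sum has nonnegative coefficients and omits an index. Thus $\|G^\top\nu\|$ is at least $\frac\sigma2\sum_j\lambda_j(\nu_j-\nu_-)$ and at least $\frac\sigma2\sum_j\lambda_j(\nu_+-\nu_j)$. Averaging gives
$$\|G^\top\nu\|\ge\tfrac\sigma4(\nu_+-\nu_-).$$
For $\nu\in Z$, we have $\nu_+-\nu_-\ge\|\nu\|/\sqrt d$, which proves surjectivity and the bound on $G^+$. Taking $\nu=e_i$ bounds $\|G_i\|$.

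For Part 2, (6) bounds the entries of $Gv$ with $j\ne j_0$, and all the entries sum to zero. ∎

We can now prescribe how a change in $f_\lambda$ is shared among the objectives. Let $c(\tau):=F(y+\tau n)-F(y)$ and $S(\tau):=\sum_jc_j(\tau)$. Since $S(\tau)=f_\lambda(y+\tau n)-f_\lambda(y)$,
$$\tau\Delta+\tfrac12\tau^2\le S(\tau)\le\tau\Delta+\tfrac\kappa2\tau^2.$$
For $\theta\in\Lambda$ and $\Delta/\kappa\le|\tau|\le s$, define
$$Y(\tau,\theta):=y+\tau n+G^+\big(S(\tau)\theta-c(\tau)\big).$$
This point is affine in $\theta$, and the argument of $G^+$ lies in $Z$. By (8) and $Gn=0$, we have $c(\tau)=O(\tau^2)$. The last term of $Y$ therefore has length $O(\tau^2/\sigma)=O(\delta|\tau|)$, and it is orthogonal to $n$. Using (8) again,

$$F(Y)-F(y)=S(\tau)\theta+O(\delta\tau^2),\qquad|\tau|\le\|Y-y\|\le\tfrac32|\tau|,\qquad G(Y-y)=O(\tau^2). \tag{9}$$

First, let $w:=Y(-\Delta/\kappa,(1/d,\dots,1/d))$. Since $S(-\Delta/\kappa)\le-\Delta^2/(2\kappa)$, for all $j$,

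$$\frac{\Delta^2}{4\kappa d}\le F_j(y)-F_j(w)=O(\Delta^2),\qquad\frac\Delta\kappa\le\|w-y\|=O(\Delta),\qquad G(w-y)=O(\Delta^2). \tag{10}$$

Second, let $\theta^i\in\Lambda$ have $i$th entry $0$ and all other entries $1/(d-1)$. The point $b^i:=Y(s,\theta^i)$ lies near the center of wall $i$. Call $(x,b)$ an *$i$-pair* if its offset $\xi:=(b-x)-(b^i-y)$ satisfies

$$\|\xi\|\le\sqrt\delta\,s,\qquad\|G\xi\|\le\sqrt\delta\,s^2,\qquad\text{and}\qquad\|x-y\|\le\sqrt\delta\,s.$$

Let $\varphi$ have a $\kappa$-Lipschitz gradient. Translating both $x$ and $b$ by $y-x$ changes $\varphi(b)-\varphi(x)$ by at most $\kappa\|x-y\|\|b-x\|$. For an $i$-pair, this gives

$$\varphi(b)-\varphi(x)=\varphi(b^i+\xi)-\varphi(y)+O(\sqrt\delta\,s^2). \tag{11}$$

By (8), (9) and (11), $F(b)-F(x)=S(s)\theta^i+O(\sqrt\delta\,s^2)$. Since $S(s)\ge s^2/2$, every objective other than the $i$th is larger at $b$ than at $x$. Consequently,

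$$\text{for every $i$-pair,}\quad x\preceq_fb\iff F_i(x)\le F_i(b). \tag{12}$$

### 6.2 No Objective of $h$ Accounts for Two Walls

**Lemma 7** *Let $(x,b)$ be an $i$-pair and $(x',b')$ an $i'$-pair. If some $l$ satisfies both $h_l(b)\le h_l(x)$ and $h_l(b')\le h_l(x')$, then $i=i'$.*

*Proof* Suppose $i\ne i'$. Let $\xi,\xi'$ be the offsets, and let $\bar b$ be the midpoint of $b^i+\xi$ and $b^{i'}+\xi'$. Then $\bar b=Y(s,\bar\theta)+(\xi+\xi')/2$, where every entry of $\bar\theta:=(\theta^i+\theta^{i'})/2$ is at least $1/(2d)$. By (8), (9), (11) and the convexity of $h_l$,
$$F_j(\bar b)-F_j(y)\ge\frac{s^2}{5d}\ \text{ for all }j,\qquad h_l(\bar b)-h_l(y)\le O(\sqrt\delta\,s^2),\qquad\frac s2\le\|\bar b-y\|\le2s.$$

Move slightly toward $y$ by setting $p:=\omega y+(1-\omega)\bar b$, with $\omega:=1/(20\kappa d)$. The smoothness of $F_j$ and the strong convexity of $h_l$ give

$$\begin{aligned}F_j(p)-F_j(y)&\ge(1-\omega)\Big(\frac{s^2}{5d}-2\kappa\omega s^2\Big)\ge\frac{s^2}{20d},\\ h_l(p)-h_l(y)&\le(1-\omega)\Big(O(\sqrt\delta\,s^2)-\frac{\omega s^2}8\Big)\le-\frac{\omega s^2}{20}.\end{aligned} \tag{13}$$

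Apply Lemma 4 to the points $y$ and $p$, the subspace $W$, and $a=\nabla h_l(y)$. It gives design points $\tilde x,\tilde b$ such that, for $\varphi\in\{F_1,\dots,F_d,h_l\}$,
$$\varphi(\tilde b)-\varphi(\tilde x)=\varphi(p)-\varphi(y)+\langle\nabla\varphi(y),v\rangle+O(sr).$$
The inner product is nonpositive for $\varphi=h_l$. For $\varphi=F_j$, it is $O(\sigma r)$ by (8) and Lemma 6 Part 2. Since $sr\le\sigma r\le\delta^4s^2$ by (7), the signs in (13) persist. Thus $\tilde x\preceq_f\tilde b$ and $\tilde x\not\preceq_h\tilde b$, although the relations agree on $\mathcal D_r$. ∎

### 6.3 A Ruler at Each Wall

The next lemma supplies a reference point $b$ near wall $i$. Pairs of design points can imitate the comparison of $b$ with $w$, and of $b$ with $y$, to a precision much finer than $\Delta^2$.

**Lemma 8** *For each $i$, there is a point $b$ with $F_i(b)=\frac12(F_i(w)+F_i(y))$ and the following property. For each $x\in\{w,y\}$ and each $\varphi\in\{\pm h_1,\dots,\pm h_d\}$, there is an $i$-pair $(\tilde x,\tilde b)$ of points of $\mathcal D_r$ such that*

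$$\begin{aligned}F_i(\tilde b)-F_i(\tilde x)&=F_i(b)-F_i(x)+O(\delta\Delta^2),\\ \varphi(\tilde b)-\varphi(\tilde x)&\le\varphi(b)-\varphi(x)+O(\delta\Delta^2).\end{aligned} \tag{14}$$

*Proof* Choose the scale $\rho$ with $\delta s/2<\rho\le\delta s$, and write $\gamma:=\gamma_\rho$. By (7),

$$\sigma\le2\delta^{-2}\rho\le2\delta^{-2}\gamma,\qquad sr/\gamma\le s\sqrt{r\rho}\le\delta^3s^2. \tag{15}$$

Let $J$ be the index set that Lemma 9 assigns to $G$. It has $d-1=k+1$ elements.

*Step 1: Placing $b$ on a coordinate flat.* Let $b^0\in\rho\mathbb Z^q$ be nearest to $b^i$. By Lemma 9, the flat $b^0+\mathbb R^J$ contains a point $b'$ with $G(b'-b^i)=0$ and $b'-b^i=O(\delta s)$. By (8)–(10), $F_i(b')$ is within $O(\delta s^2)$ of the required level.

Fix $i'\ne i$. By Lemmas 6 and 9, there is $\chi\in\mathbb R^J$ with $G\chi=e_i-e_{i'}$ and $\chi=O(1/\sigma)$. By (8), $\langle\nabla F_i,\chi\rangle=1+O(\delta)$ throughout $B(y,3s)$. The intermediate value theorem gives a point $b=b'+\tau\chi$ at the required level, with $\tau=O(\delta s^2)$. The coordinates of $b$ outside $J$ lie in $\rho\mathbb Z$, and

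$$b-b^i=O(\delta s),\qquad G(b-b^i)=O(\delta s^2). \tag{16}$$

*Step 2: Choosing a part of the design.* Fix $x\in\{w,y\}$, and put $\alpha:=\nabla F_i(x)$ and $\beta:=\nabla F_i(b)$. Both are within $O(s)=O(\delta\sigma)$ of $G_i$. Since $\|G_i\|\ge\sigma/4$, we have $0<\|\beta\|\le2\|\alpha\|$.

By a dimension count, $W\cap\mathbb R^J$ contains a unit vector $\zeta$. Lemma 6 Part 2 gives

$$\|G\zeta\|+|\langle\beta,\zeta\rangle|=O(\sigma). \tag{17}$$

Choose $\mu_0\in J$ with $|\zeta_{\mu_0}|\ge q^{-1/2}$, and let $J':=J\setminus\{\mu_0\}$. We distinguish two cases.

- In the *steep case*, $|\beta_{\mu_1}|\ge\gamma$ for some $\mu_1\in J'$. Put $\rho':=r$.
- Otherwise, in the *shallow case*, put $\rho':=\rho$.

Write $\gamma':=\gamma_{\rho'}\ge\gamma$ and $\eta:=\eta_{\rho'}$. We claim that

$$\|\alpha\|=O(\delta^{-2}\gamma'). \tag{18}$$

In the steep case, $\gamma'=1$ and the claim is immediate. In the shallow case, (17) shows that all entries of $\beta$ indexed by $J$ are $O(\sigma+\gamma)$. The same holds for $G_i$, so Lemma 9 gives $\|G_i\|=O(\sigma+\gamma)$. Now (15) implies (18).

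*Step 3: Reaching design points.* On $\mathbb R^q\times\mathbb R^J$, define a linear functional and a norm by
$$L(u,v):=\langle\beta,v\rangle-\langle\alpha,u\rangle,\qquad N(u,v):=\frac{\|u\|+\|v\|}r+\frac{\gamma\|G(v-u)\|}{sr}+\frac{|L(u,v)|}{r^2}.$$
Let $\mathcal T$ be the set of $(u,v)$ in this space with $x+u\in\mathcal A_{\rho'}$ and $b+v\in\mathcal B_{\rho'}$. Starting from an arbitrary $(u,v)$, we reach $\mathcal T$ in four moves, each of $N$-length $O(\delta^{-2})$.

(a) Add to $u$ a vector $u_1=O(r)$ that brings $x+u$ into $r\mathbb Z^q$. Add to $v$ a vector $v_1\in\mathbb R^J$ with $Gv_1=Gu_1$ and $v_1=O(r)$, given by Lemma 9. Since $\alpha$ and $\beta$ are within $O(s)$ of $G_i$, we have $L(u_1,v_1)=O(sr)$. Cancel this change in $L$ by also adding $\tau\chi$ to $v$, with $\tau=O(sr)$. The combined move has $N$-length $O(1)$.

(b) Add to $v$ a multiple of $\zeta$, of length $O(r^2/\rho')$, that brings coordinate $\mu_0$ of $b+v$ into $(r^2/\rho')\mathbb Z$. In the shallow case, (15) and (17) show that $G(v-u)$ and $L$ change by $O(\sigma r^2/\rho)=O(\delta^{-2}r^2)$. In the steep case, they change by $O(\sigma r)$, and we cancel the change in $L$ by also adding a multiple of $e_{\mu_1}$ to $v$. That vector has length $O(\sigma r/\gamma)$, which is both $O(\delta^{-2}r)$ and $O(\delta^{-1}sr/\gamma)$. In either case, the move has $N$-length $O(\delta^{-2})$.

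(c) Add to $v$ a vector $v_3\in\mathbb R^{J'}$, with $\|v_3\|\le\sqrt q\,\eta/2$, that brings the coordinates of $b+v$ indexed by $J'$ into $\eta\mathbb Z$. The coordinates outside $J$ lie in $\rho\mathbb Z\subseteq\rho'\mathbb Z$, so now $b+v\in\mathcal B_{\rho'}$. At the same time, add to $u$ a vector $u_3$ chosen as follows.

- If $s\eta\le r^2$, take $u_3=v_3$. Then $G(v_3-u_3)=0$ and $L(u_3,v_3)=O(s\eta)=O(r^2)$.
- If $s\eta>r^2$, choose $\mu$ with $|\alpha_\mu|$ largest, and let $u_3$ be the multiple of $e_\mu$ with $L(u_3,v_3)=0$. Then $\|u_3\|\le2\sqrt q\,\|v_3\|\le q\eta$. Hence $G(v_3-u_3)=O(\eta)$, where $\eta<s\eta^2/r^2=sr/\gamma'\le sr/\gamma$.

Since $\eta\le r$, this move has $N$-length $O(1)$. In both cases, $\|u_3\|\le q\eta$ and $u_3$ has at most $k$ nonzero entries. (If $k=0$, then $u_3=v_3=0$.)

(d) Round the entries of $u_3$ toward zero to multiples of $r^2/\gamma'$. Now $x+u\in\mathcal A_{\rho'}$. This move has Euclidean length $O(r^2/\gamma')$. By (18) and $\gamma'\ge\gamma\ge r$, its $N$-length is $O(\delta^{-2})$.

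*Step 4: Controlling $\varphi$.* By Step 3 and Lemma 10, there is $(u,v)\in\mathcal T$ with
$$N(u,v)=O(\delta^{-2})\quad\text{and}\quad\langle\nabla\varphi(b),v\rangle-\langle\nabla\varphi(x),u\rangle\le0.$$
Set $\tilde x:=x+u$ and $\tilde b:=b+v$. By (7), $\|u\|+\|v\|=O(\delta^2\Delta)$ and $L(u,v)=O(\delta^6\Delta^2)$. First-order expansions at $x$ and $b$ now give (14).

The offset of $(\tilde x,\tilde b)$ is $\xi=(b-b^i)-(x-y)+(v-u)$. By (7), (10), (15) and (16),
$$\tilde x-y=O(\delta s),\qquad\xi=O(\delta s),\qquad G\xi=O(\delta s^2+\Delta^2+\delta^{-2}sr/\gamma)=O(\delta s^2).$$
Hence $(\tilde x,\tilde b)$ is an $i$-pair. Both points lie in $B(y,3s)\subset\mathcal X$, so both belong to $\mathcal D_r$. ∎

### 6.4 Completing the Proofs

By (10), (12) and the first line of (14), every pair produced by Lemma 8 satisfies $\tilde x\preceq_f\tilde b$ if $x=w$, and $\tilde x\not\preceq_f\tilde b$ if $x=y$. Since the relations agree on $\mathcal D_r$, the same statements hold for $\preceq_h$.

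For each $i$, apply Lemma 8 with $x=y$ and any $\varphi$. Choose an index $\pi(i)$ with $h_{\pi(i)}(\tilde b)<h_{\pi(i)}(\tilde x)$. By Lemma 7, $\pi$ is injective. Because $h$ has only $d$ objectives, $\pi$ is a permutation. Applying Lemma 7 again, $\pi(i)$ is the only index $l$ for which an $i$-pair can satisfy $h_l(\tilde b)<h_l(\tilde x)$.

Fix $i$, let $l:=\pi(i)$, and let $b$ be the reference point in Lemma 8. First take $x=y$ and $\varphi=-h_l$. The resulting pair has $\tilde x\not\preceq_h\tilde b$, and only objective $l$ can be responsible. By (14),
$$0<h_l(\tilde x)-h_l(\tilde b)\le h_l(y)-h_l(b)+O(\delta\Delta^2).$$
Next take $x=w$ and $\varphi=h_l$. The new pair has $\tilde x\preceq_h\tilde b$, so
$$0\le h_l(\tilde b)-h_l(\tilde x)\le h_l(b)-h_l(w)+O(\delta\Delta^2).$$

Adding the two inequalities gives $h_l(w)\le h_l(y)+O(\delta\Delta^2)$. This holds for every $l$, since $\pi$ is a permutation. The point $y\in\mathcal E(h)$ minimizes a convex combination of the $h_l$, so (1) yields $\|w-y\|^2=O(\delta\Delta^2)$. For small $\delta$, this contradicts $\|w-y\|\ge\Delta/\kappa$ in (10).

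Thus no $y\in\mathcal E(h)$ satisfies (4). This proves Proposition 1 and completes the proof of Theorem 1. ∎

*Proof of Corollary 2* Use $\mathcal D_r$, with $r$ a sufficiently large constant multiple of $m^{-1/q}$ if $q\ge3$, and of $\sqrt{(\log m)/m}$ if $q=2$. By Lemma 3, $|\mathcal D_r|\le m$. Choose any $h\in\mathcal F_\kappa$ consistent with the observed relation, and return the design points within $\sqrt q\,r$ of $\mathcal E(h)$. Since $\mathcal D_r\supseteq r\mathbb Z^q\cap\mathcal X$, Proposition 1 gives error $O(r)$ in the decision space. The gradient bound in Lemma 1 transfers this to the objective space. ∎

## 7 Concluding Remarks

For smooth strongly convex problems with an interior efficient set, we have found the optimal exponent of the design size for the non-dominated set, for arbitrary use of dominance, and for arbitrary use of objective values. The Hausdorff distance is sensitive to outlying points, which has motivated averaged alternatives [9]. For two objectives, our results show that the slow rate caused by outlying non-dominated points can be removed by changing the design and the estimator. With a third objective, a redundant criterion can conceal a change in the efficient set, and part of the loss remains.

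The results concern deterministic designs fixed in advance and noise-free observations. They count design points, not comparisons or arithmetic operations. The lower bounds on $m_{\rm ord}$ and $m_{\rm val}$ use one non-quadratic objective, so they do not apply if the objectives are known to be exactly quadratic. We leave open whether an unbounded factor is needed when $q=d=2$, and whether an estimator attaining the bound on $m_{\rm ord}$ for $d\le q$ can be computed efficiently.

## A Supporting Results: Coordinate Flats and Half-Spaces

Lemma 9 is the classical maximal-volume choice of columns; see, e.g., [4]. Together with Lemma 10, it shows that every affine subspace of codimension $k$ meets the $k$-dimensional faces of a cubical grid nearby, on a prescribed side.

**Lemma 9** *Let $T$ be a matrix with $q$ columns. There is an index set $J$ with $|J|=\operatorname{rank}(T)$ such that every $\xi\in\mathbb R^q$ admits $\xi'\in\mathbb R^J$ with $T\xi'=T\xi$ and $\|\xi'\|\le q\|\xi\|$.*

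*Proof* If $T=0$, take $J=\emptyset$. Otherwise, choose $\operatorname{rank}(T)$ columns spanning a parallelepiped of maximal volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Each entry of $\xi'$ is then at most $\sum_\mu|\xi_\mu|\le\sqrt q\,\|\xi\|$ in absolute value. ∎

**Lemma 10** *Suppose a subset $\mathcal T$ of a finite-dimensional normed space meets every closed ball of radius $R$. For every linear functional $\psi$, there is a point of $\mathcal T$ of norm at most $2R$ at which $\psi\le0$.*

*Proof* Choose a unit vector $u$ at which $\psi$ is minimal. Then $\psi\le0$ on the ball of radius $R$ centered at $Ru$, and this ball meets $\mathcal T$. ∎

**Lemma 11** *Let $x,a\in\mathbb R^q$, and let $W$ be a subspace of codimension at most $k\le q-1$. There is $v\in W$ with $v=O(r)$ and $\langle a,v\rangle\le0$ such that at least $q-k$ coordinates of $x+v$ lie in $r\mathbb Z$.*

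*Proof* Apply Lemma 9 to $T=P_{W^\perp}$, so that $|J|\le k$. Given any $x'\in x+W$, let $x^0\in r\mathbb Z^q$ be nearest to $x'$, and put $\xi:=x'-x^0$. The point $x^0+\xi'$ lies in $x+W$ and is within $(q+1)\sqrt q\,r/2$ of $x'$. Its coordinates outside $J$ lie in $r\mathbb Z$. Now apply Lemma 10 in the space $W$, with $\psi=\langle a,\cdot\rangle$. ∎
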